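# THE SMOOTHNESS THRESHOLD FOR ROOT-$T$ ESTIMATION WITH A NONPARAMETRICALLY GENERATED REGRESSOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how much smoothness is needed to estimate $\theta$ at rate $\sqrt T$ in the model $E[Y-Z'\theta\mid X]=g(r(X))$, where the link $g$ and the first step $r(X)=E[D\mid X]$ are unknown. The semiparametric sample selection model is a special case. We assume iid data, bounded responses, an instrument in which $r$ has slope bounded away from zero, and support and rank conditions. The function $r$ and the density of the $k$-vector $X$ have Hölder smoothness $q\ge2$, and $g$ has Hölder smoothness $\beta$.

If $\beta\ge1$ and $q>k/4+\max(2-\beta,0)$, we construct an estimator that is uniformly $\sqrt T$-consistent and, when the errors are nondegenerate, asymptotically normal after studentization. If $\beta<1$ or $q<k/4+\max(2-\beta,0)$, no estimator is uniformly $\sqrt T$-consistent. The case of equality is not treated. Thus a Lipschitz link suffices, and for $k>4$ it can suffice even when the first step cannot be estimated at rate $T^{1/4}$.

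*Keywords:* Generated regressor, higher order bias correction, kernel estimator, minimax lower bound, sample selection, semiparametric estimator, stochastic equicontinuity.

## 1. INTRODUCTION

Andrews (1990) supplies two ingredients for proving that a semiparametric estimator is $\sqrt T$-consistent and asymptotically normal. The first is stochastic equicontinuity, which holds for nuisance functions of $k$ variables with $q>k/2$ derivatives. The second is a rate of convergence for the preliminary estimator, often $T^{1/4}$. Sections 8–10 of that paper treat regressors that are themselves estimated, with sample selection as one motivation.

These ingredients give sufficient conditions for particular estimators. They leave open when $\sqrt T$-consistent estimation is possible at all. We address this question for the model

$$E[Y-Z'\theta\mid X]=g(r(X)),\qquad r(X)=E[D\mid X],\tag{1.1}$$

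when $r$ is increasing in a continuous instrument. Let $q\ge2$ be the smoothness of $r$ and of the density of $X$, and let $\beta$ be that of $g$. Under Assumption A below, uniform $\sqrt T$-consistency requires $\beta\ge1$. For such $\beta$, it is attainable above, and unattainable below, the threshold

$$q^*=k/4+a,\qquad a=\max(2-\beta,0).\tag{1.2}$$

There is a large literature on this model and its relatives. Ahn and Powell (1993) and Das, Newey, and Vella (2003) estimate selection models with a nonparametric first step. Hahn and Ridder (2013) derive influence functions. Mammen, Rothe, and Schienle (2012, 2016) and Escanciano, Jacho-Chávez, and Lewbel (2014) give stochastic expansions for generated regressors. Pan and Zhang (2024) use orthogonal moments and cross-fitting. The $\sqrt T$ results in this literature give sufficient conditions, typically including a differentiable link and a first step error of order $o_p(T^{-1/4})$. Wu et al. (2026) give debiased estimators of the second step regression function itself.

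The number $k/4$ is familiar from smooth functionals without generated regressors; see Bickel and Ritov (1988), Birgé and Massart (1995), and Robins et al. (2008, 2009). We use two ideas from that work: unbiased estimation of higher order Taylor terms, and lower bounds from mixtures over random signs. Those results do not cover (1.1). Here the nonlinear function applied to $r$ is unknown, and it may have no second derivative. Even for the known function $|\cdot|$, Lepski, Nemirovski, and Spokoiny (1999) show that over a full Hölder ball the rate for $\int|r|$ improves on the rate for $r$ only logarithmically.

Our construction uses the instrument to overcome both difficulties. Rapid oscillations of the link average out as the instrument varies. We therefore split the link into frequency bands and correct each band with its own first step bandwidths. An iteration in a weak norm then removes the need to know the link. To our knowledge, the threshold (1.2) is new, as are the construction and the lower bound that produce the term $a$.

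Section 2 states the main results. Section 3 estimates averages of a known rough function of $r$. Section 4 defines the estimator of $\theta$. The Appendix contains the proofs.

Limits are taken as $T\to\infty$. The symbols $O_p$, $o_p$, and $\to_d$ apply along every sequence of distributions satisfying the stated assumptions with fixed constants. The letter $C$ denotes a constant that depends on neither $T$ nor the distribution.

## 2. THE MODEL AND THE THRESHOLD

Write $|\cdot|_\infty$ for the supremum norm and $\|\cdot\|_s$ for the Hölder norm of order $s>0$. The latter bounds all derivatives of order at most $\lceil s\rceil-1$, together with the Hölder constant, of exponent $s-\lceil s\rceil+1$, of the highest of them. In particular, $\|\cdot\|_1$ is the bounded Lipschitz norm.

Let $k\ge2$, $\mathcal X=[0,1]^k$, and $x=(x_1,x_2)\in\mathbb R\times\mathbb R^{k-1}$. The instrument is $x_1$, and $\partial_1$ denotes the derivative with respect to it. Fix a constant $L$ and a compact interval $I$. Fix also a smooth function $\psi(v,x_2)$, of the same dimension as $\theta$, that has compact support in the interior of $I\times[0,1]^{k-1}$ and satisfies $\int\psi(v,x_2)\,dx_2=0$ for every $v$.

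**ASSUMPTION A:**

(i) The observations $(Y_t,Z_t,D_t,X_t)$, $t\le T$, are iid. When $X\in\mathcal X$, (1.1) holds and $|Y|,|Z|,|D|\le L$.

(ii) On $\mathcal X$, $X$ has a density $p\ge1/L$, and $\|p\|_q,\|r\|_q\le L$.

(iii) On $\mathcal X$, $\partial_1r\ge1/L$. For every $x_2$, $I\subset[r(0,x_2),r(1,x_2)]$.

(iv) $|\theta|\le L$, and $g$ is defined on $\mathbb R$ with $\|g\|_\beta\le L$.

(v) Let $w_0(x)=\psi(r(x),x_2)\,\partial_1r(x)/p(x)$ on $\mathcal X$, and $w_0=0$ elsewhere. The matrix $\Gamma=E[w_0(X)Z']$ is invertible, with $|\Gamma^{-1}|\le L$.

Nothing is assumed outside $\mathcal X$, and $E[Z\mid X]$ need not be smooth. The substitution $v=r(x_1,x_2)$ shows that $w_0(X)$ is orthogonal to every bounded function of $r(X)$. Hence (v) identifies $\theta$.

Let $U=Y-Z'\theta-g(r(X))$ and $V=D-r(X)$. The next assumption is needed only for studentization.

**ASSUMPTION B:** $\operatorname{Var}(U-cV\mid X=x)\ge1/L$ for all $c\in\mathbb R$ and $x\in\mathcal X$.

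**EXAMPLES:** Let $\kappa$ be a smooth probability density with compact support in $(0,1)^{k-1}$.

(1) *Sample selection.* Here $D$ is binary, $Y=DY^*$, and $E[Y^*\mid X,D=1]=X_2'\theta+\ell(r(X))$. Then (1.1) holds with $Z=DX_2$ and $g(v)=v\ell(v)$. Take $\psi=-\chi(v)\nabla\kappa(x_2)$, where $\chi$ is smooth, is supported inside $I$, and satisfies $\int v\chi(v)\,dv=1$. Integration by parts shows that $\Gamma$ is the identity matrix.

(2) *Marginal treatment effects.* A common linear specification of the model of Heckman and Vytlacil (2005) gives (1.1) with $Z=(X_2',DX_2')'$. Stack $-\chi_0\nabla\kappa$ and $-\chi_1\nabla\kappa$, where $\int v^i\chi_j(v)\,dv=1(i=j)$ for $i,j\in\{0,1\}$. Again $\Gamma$ is the identity matrix.

**THEOREM 1:** *Suppose $q\ge2$, $\beta\ge1$, $q>q^*$, and Assumption A holds. Let $\hat\theta$ and $\hat\Sigma$ be defined as in Section 4.*

*(a) $\sqrt T(\hat\theta-\theta)=O_p(1)$.*

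*(b) If $\beta>1$, then*

$$\sqrt T(\hat\theta-\theta)=\frac1{\sqrt T}\sum_{t=1}^T\Gamma^{-1}w_0(X_t)\big[U_t-g'(r(X_t))V_t\big]+o_p(1).$$

*(c) If Assumption B also holds, then $\hat\Sigma^{-1/2}\sqrt T(\hat\theta-\theta)$ converges in distribution to a standard normal vector. This includes the case $\beta=1$.*

The converse holds already in the selection model with a known, uniform design.

**THEOREM 2:** *Let $q>1$ and $\beta>0$. Suppose that $\beta<1$ or $q<q^*$. Let $\mathcal P$ consist of the distributions in Example 1 that have $X$ uniform on $\mathcal X$ and satisfy Assumptions A and B, with $I=[1/3,2/3]$ and $L$ sufficiently large. Then, for some $c>0$,*

$$\liminf_{T\to\infty}\ \inf_{\tilde\theta}\ \sup_{P\in\mathcal P}P\big(|\tilde\theta-\theta|\ge T^{-1/2+c}\big)\ge\tfrac12,$$

*where the infimum is over all estimators.*

**COMMENTS:** 1. The condition $q>k/2$ is not necessary. Take a Lipschitz link, $k>4$, and $k/4+1<q<k/2$. The optimal first step error has order $T^{-q/(2q+k)}$, which is larger than $T^{-1/4}$, yet Theorem 1 gives uniformly valid confidence sets of diameter $O_p(T^{-1/2})$. At the threshold, the first step exponent is $(k+4)/(6k+8)$, which tends to $1/6$ as $k$ grows.

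2. Equicontinuity conditions on the two unknown functions are not sufficient. If $q>k/2$ and $1/2<\beta<1$, both $r$ and $g$ have the smoothness required of the type III classes of Andrews (1990). Theorem 2 applies nevertheless.

3. The following heuristic explains (1.2). A component of $g$ with wavelength $b$ can have curvature $b^{-a}$. Correcting its quadratic effect with bandwidth $b$ leaves a bias of order $b^{2q-a}$ and adds a standard deviation of order $b^{-a-k/2}/T$. Both can be $o(T^{-1/2})$ exactly when $q>q^*$. The proof shows that no other wavelength, and no higher order term, does worse.

4. The theorems do not settle the boundary $q=q^*$, or sufficiency when $q<2$. The estimator uses $(q,\beta,L)$ and is designed to establish attainability. We make no claim about its efficiency or its computational cost.

## 3. AVERAGES OF ROUGH FUNCTIONS VIA FREQUENCY-DEPENDENT BANDWIDTHS

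This section estimates

$$\mu(w,\gamma)=E[w(X)\gamma(r(X))]$$

for a given weight $w$ and a given function $\gamma$ with $\|\gamma\|_\beta\le L$. In Sections 3 and 4 we maintain the conditions of Theorem 1 on $q$ and $\beta$. We replace $\beta$ by $\min(\beta,2)$, enlarging $L$ if necessary. Thus $a=2-\beta\in[0,1]$.

*Pilot estimators.* Fix a compact interval $I_0$ in the interior of $I$ whose own interior contains the $v$-support of $\psi$. Fix a compact set $\mathcal K\subset(0,1)^{k-1}$ containing the $x_2$-supports of $\psi$ and $\kappa$. Choose closed cubes $\mathcal X_0\subset\mathcal X_1\subset\mathcal X_2\subset\mathcal X$, each in the interior of the next, such that $\mathcal X_0$ contains $\{x\in\mathcal X:\tilde r(x)\in I_0,\ x_2\in\mathcal K\}$ for every $\tilde r$ satisfying A(ii)–(iii). This is possible because these functions are uniformly Lipschitz.

We use a fixed number of disjoint blocks of observations. Unless stated otherwise, each has size $m=\lfloor T/\log T\rfloor$. Put $\varepsilon=T^{-q/(2q+k)}\log T$.

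On $\mathcal X_2$, local polynomial regression and kernel density estimation from one block have supremum errors $O_p((\log m/m)^{q/(2q+k)})=o_p(\varepsilon)$; see Stone (1982, 1983). Replace each estimate by the nearest member, in supremum norm on $\mathcal X_2$, of a finite $1/T$-net of the corresponding class in A(ii)–(iii). This gives $\hat r$ and $\hat p$ that obey the bounds in A(ii)–(iii). With probability tending to one,

$$|\hat r-r|+|\hat p-p|\le\varepsilon\quad\text{on }\mathcal X_2.\tag{3.1}$$

We condition on pilot estimates that satisfy (3.1). Define

$$\pi=p/\hat p,\qquad e=\big(\pi(r-\hat r),\ \pi-1\big)'.$$

On $\mathcal X_2$ we have $|e|_\infty\le C\varepsilon$ and $\|e\|_q\le C$.

*Tuning constants.* Since $q\ge2$, we have $2q(q-a)\ge4(q-a)>k$. Equivalently, $(\beta+q-1)q/(2q+k)>1/2$. We can therefore fix $\sigma$ such that

$$3/4<\sigma<q-1,\qquad(\beta+\sigma)q/(2q+k)>1/2.$$

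Furthermore,

$$\zeta=\min\Big\{\frac{2q-a}{k+2a},\ \frac{3q-a-1}{k+2}\Big\}>\frac12 .$$

For the first ratio, this is the condition $q>q^*$. For the second, it follows from $6q-2a-4\ge4(q-a)>k$.

Let $h$ be a power of two with $T^\eta\varepsilon\le h<2T^\eta\varepsilon$. Fix $\eta\in(0,1/4)$ small enough that, for large $T$,

$$h^{\beta+\sigma}\le T^{-1/2-2\eta},\qquad(1-2\eta)\zeta\ge\tfrac12+2\eta,\qquad\varepsilon^{1-(\sigma+1)/q}\le T^{-\eta}.\tag{3.2}$$

Let $N=\lceil1/\eta\rceil$.

*Frequency bands.* Take an even Schwartz function $\phi$ on $\mathbb R$ whose Fourier transform is one on $[-1,1]$ and zero outside $[-2,2]$. Let $S_\lambda$ denote convolution with $\lambda^{-1}\phi(\cdot/\lambda)$. For $\lambda\in\Lambda=\{1,\frac12,\frac14,\dots,h\}$, set $\gamma_1=S_1\gamma$ and, when $\lambda<1$, $\gamma_\lambda=S_\lambda\gamma-S_{2\lambda}\gamma$. Then

$$\sum_{\lambda\in\Lambda}\gamma_\lambda=S_h\gamma,\qquad|\gamma_\lambda^{(j)}|_\infty\le C\lambda^{\beta-j}\quad(0\le j\le N+1).\tag{3.3}$$

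Each band receives two bandwidths $b_1\ge b_2$, defined by

$$b_1^k\lambda^2=b_2^k\lambda^{2a}=T^{-1+2\eta}.\tag{3.4}$$

Note that $b_1^q\le\varepsilon$ for every $\lambda\in\Lambda$. Let $K$ be a smooth, even, compactly supported kernel on $\mathbb R^k$ with integral one and vanishing moments of orders $1,\dots,\lceil q\rceil$. Write $K_b=b^{-k}K(\cdot/b)$ and $e_i=K_{b_i}*e$ for $i=1,2$.

*The correction.* For $y\in\mathbb R^2$ with $|y|\le1/2$, put

$$G_\lambda(x,y)=(1+y_2)\,\gamma_\lambda\Big(\hat r(x)+\frac{y_1}{1+y_2}\Big).$$

Thus $G_\lambda(x,e(x))=\pi(x)\gamma_\lambda(r(x))$. Let $A_j=D_y^jG_\lambda(x,0)$, which is a known symmetric $j$-linear form. For $2\le j\le N$, define

$$P_{\lambda j}=\frac{A_j[e_1^{\,j}]}{j!}+\frac{A_j[e_1^{\,j-1},\,e-e_1]}{(j-1)!}+\frac{A_j[e_1^{\,j-2},\,e_2-e_1,\,2e-e_1-e_2]}{2(j-2)!},\tag{3.5}$$

where a power denotes a repeated argument. By multilinearity, $\int w\hat pP_{\lambda j}\,dx$ is a fixed linear combination of integrals

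$$\int w\hat p\,A_j[f_1,\dots,f_j]\,dx,\qquad f_1=\dots=f_{j-2}=e_1,\quad f_{j-1}\in\{e_1,e_2\},\quad f_j\in\{e_1,e_2,e\}.\tag{3.6}$$

From $N$ new blocks, form the following vector measures on $\mathcal X_2$:

$$\nu_l(dx)=\frac1m\sum_{t\in\text{block }l}\frac{(D_t-\hat r(X_t),\,1)'}{\hat p(X_t)}\,\delta_{X_t}(dx)-(0,1)'\,dx.$$

They are independent, and $E\nu_l(dx)=e(x)\,dx$. In (3.6), replace an $l$th argument equal to $e_i$ by $K_{b_i}*\nu_l$. If $f_j=e$, replace $e(x)\,dx$ by $\nu_j(dx)$. This gives an unbiased estimator of (3.6).

Let $\hat R(w,\gamma)$ be the resulting unbiased estimator of $\sum_{\lambda\in\Lambda}\sum_{j=2}^N\int w\hat pP_{\lambda j}\,dx$. Let $\mathbb E_n$ denote the average over one further block, of size $n\ge m$. Define

$$\hat\mu(w,\gamma)=\mathbb E_n\Big[w(X)\big\{(S_h\gamma)(\hat r(X))+(S_h\gamma)'(\hat r(X))(D-\hat r(X))\big\}\Big]+\hat R(w,\gamma).\tag{3.7}$$

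**THEOREM 3:** *Suppose $q\ge2$, $1\le\beta\le2$, $q>q^*$, and $(D,X)$ satisfies A(i)–(iii). Condition on pilot estimates that satisfy (3.1). For large $T$, every $\gamma$ with $\|\gamma\|_\beta\le L$, and every bounded $w$ supported in $\mathcal X_0$:*

*(a) $|E\hat\mu(w,\gamma)-\mu(w,\gamma)|\le C\|w\|_\sigma T^{-1/2-\eta}$.*

*(b) $\operatorname{Var}\hat R(w,\gamma)\le C|w|_\infty^2T^{-1-\eta}\log^3T$, and the summands of the average in (3.7) are bounded by $C|w|_\infty$.*

**COMMENT:** Taking $n$ proportional to $T$ gives a $\sqrt T$-consistent estimator of a smoothly weighted average of any Lipschitz function of $r$, provided $q\ge2$ and $q>k/4+1$. Chernozhukov, Fernández-Val, and Luo (2018) also use a nonvanishing gradient to regularize functionals of the distribution of $r(X)$, in a first order delta method.

## 4. ESTIMATION OF $\theta$ VIA ITERATION IN A WEAK NORM

For a compact interval $J$, let $\mathcal U(J)$ be the set of functions $u$ supported in $J$ with $\|u\|_\sigma\le1$. Define

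$$|\gamma|_J=\sup_{u\in\mathcal U(J)}\Big|\int u\gamma\,dv\Big|.$$

We need to estimate $g$ accurately only in this weak sense.

For a function $\varphi(v,x_2)$, write $w[\varphi]=\varphi(\hat r,x_2)\,\partial_1\hat r/\hat p$ on $\mathcal X$, extended by zero. Put

$$\hat w=w[\psi],\qquad w_u=w[u(v)\kappa(x_2)].$$

Let $\hat\Gamma$ be the average of $\hat w(X)Z'$ over a new block, replaced by the identity if it is singular. Fix compact intervals $I_0\supset J_0\supset\dots\supset J_{N+1}$, each in the interior of its predecessor and all containing the $v$-support of $\psi$. Let $\mathcal G_T$ be a finite subset of $\{\gamma:\|\gamma\|_\beta\le L\}$ that is a $1/T$-net for the supremum norm on $I$.

Start from $\theta_0=0$ and $g_0=0$. At step $i$, use new blocks to compute

$$\hat M_i(w)=\mathbb E_n[w(X)(Y-Z'\theta_i)]-\hat\mu(w,g_i),$$

where $\mathbb E_n$ is the same average as in (3.7). For $i=0,\dots,N-1$, take $n=m$ and make two updates:

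(i) $\theta_{i+1}$ is the projection of $\theta_i+\hat\Gamma^{-1}\hat M_i(\hat w)$ onto the ball of radius $L$.

(ii) $g_{i+1}$ minimizes $\sup_{u\in\mathcal U(J_{i+1})}\big|\int u(\gamma-g_i)\,dv-\hat M_i(w_u)\big|$ over $\gamma\in\mathcal G_T$.

At step $N$, let $\mathbb E_n$ use all $n=T-O(m)$ remaining observations, and set

$$\hat\theta=\theta_N+\hat\Gamma^{-1}\hat M_N(\hat w).$$

With $\hat c=(S_hg_N)'(\hat r)$, the summands of this last average are

$$\hat s=\hat w(X)\big[Y-Z'\theta_N-(S_hg_N)(\hat r(X))-\hat c(X)(D-\hat r(X))\big].$$

The variance estimator is $\hat\Sigma=\hat\Gamma^{-1}\,\mathbb E_n[\hat s\hat s']\,(\hat\Gamma^{-1})'$.

## APPENDIX

We use the following standard facts about Hölder norms on intervals and cubes; see Hörmander (1976, Appendix A).

**(H1)** $\|uv\|_s\le C(|u|_\infty\|v\|_s+\|u\|_s|v|_\infty)$.

**(H2)** $\|u\|_s\le C|u|_\infty^{1-s/t}\|u\|_t^{s/t}$ for $0<s<t$.

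**(H3)** For $s\le q$, composition with a map of bounded $\|\cdot\|_q$ norm is a bounded operation for $\|\cdot\|_s$. If such a map of an interval has derivative bounded away from zero, its inverse has bounded $\|\cdot\|_q$ norm.

**(H4)** Smoothing $u$ at scale $b$, with a rapidly decreasing kernel that has integral one and enough vanishing moments, changes it by at most $Cb^s\|u\|_s$.

The proof of Theorem 3 uses the following lemma.

**LEMMA A-1:** *Suppose $\|\rho\|_q\le C$ and $\partial_1\rho\ge1/C$ on $\mathcal X_1$. Let $\lambda\le1$, and let $H$ be a bounded function whose Fourier transform vanishes on $(-1/(2\lambda),1/(2\lambda))$. For $w$ supported in $\mathcal X_0$ and $B$ defined on $\mathcal X_1$,*

$$\Big|\int wB\,H(\rho)\,dx\Big|\le C\|w\|_\sigma|H|_\infty\big(\lambda^\sigma|B|_\infty+\lambda^q\|B\|_q\big).$$

**PROOF OF LEMMA A-1:** Multiply $B$ by a fixed smooth cutoff that equals one on $\mathcal X_0$ and is supported inside $\mathcal X_1$. Fix $x_2$ and substitute $v=\rho(x_1,x_2)$. The integral over $x_1$ becomes $\int f_1f_2H\,dv$, where $f_1$ and $f_2$ are $w/\partial_1\rho$ and $B$, expressed as functions of $v$.

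Both functions have support in a bounded interval. Since $\sigma<q-1$, (H1) and (H3) give $\|f_1\|_\sigma\le C\|w\|_\sigma$ and $\|f_2\|_q\le C\|B\|_q$.

Let $S=S_{16\lambda}$. The Schwartz function $(Sf_1)(Sf_2)$ has Fourier transform supported in $[-1/(4\lambda),1/(4\lambda)]$. It therefore integrates to zero against $H$. Finally,

$$f_1f_2-(Sf_1)(Sf_2)=(f_1-Sf_1)f_2+(Sf_1)(f_2-Sf_2).$$

By (H4), the $L^1$ norm of the right side is at most $C\|w\|_\sigma(\lambda^\sigma|B|_\infty+\lambda^q\|B\|_q)$. Integrate over $x_2$. $\square$

**PROOF OF THEOREM 3:** (a) We may assume $\|w\|_\sigma\le1$. Apply Lemma A-1 with $H=\gamma-S_h\gamma$, $\rho=r$, $B=p$, and $\lambda=h$. This gives

$$|\mu(w,\gamma)-\mu(w,S_h\gamma)|\le Ch^{\beta+\sigma}.\tag{A.1}$$

Suppress the argument $x$ of $G_\lambda$. We have $\mu(w,S_h\gamma)=\sum_\lambda\int w\hat p\,G_\lambda(e)\,dx$. Moreover,

$$G_\lambda(0)+A_1[e]=\pi\big\{\gamma_\lambda(\hat r)+\gamma_\lambda'(\hat r)(r-\hat r)\big\}.$$

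It follows that

$$E\hat\mu(w,\gamma)=\sum_\lambda\int w\hat p\Big\{G_\lambda(0)+A_1[e]+\sum_{j=2}^NP_{\lambda j}\Big\}dx.\tag{A.2}$$

Each $y$-derivative of $G_\lambda$ of order $j$ is a finite sum of terms

$$c(y)\,\gamma_\lambda^{(l)}\Big(\hat r+\frac{y_1}{1+y_2}\Big),\qquad l\le j,\tag{A.3}$$

with fixed smooth functions $c$. By (3.3), it is bounded by $C\lambda^{\beta-j}$.

Put $\Delta_i=e-e_i$. On $\mathcal X_1$,

$$|e_i|_\infty\le C\varepsilon,\qquad\|e_i\|_q\le C,\qquad|\Delta_i|_\infty\le Cb_i^q.$$

Note that $e_2-e_1=\Delta_1-\Delta_2$ and $2e-e_1-e_2=\Delta_1+\Delta_2$. Expand $G_\lambda$, $DG_\lambda$, and $D^2G_\lambda$ about zero to degrees $N$, $N-1$, and $N-2$. The expression in braces in (A.2) then equals

$$G_\lambda(e_1)+DG_\lambda(e_1)[\Delta_1]+\tfrac12D^2G_\lambda(e_1)[\Delta_1^2]-\tfrac12D^2G_\lambda(e_1)[\Delta_2^2],\tag{A.4}$$

up to an error of at most $C\lambda^{\beta-N-1}\varepsilon^{N+1}\le C/T$. By a second application of Taylor's formula, $G_\lambda(e)$ minus (A.4) equals

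$$\tfrac12D^2G_\lambda(e_1)[\Delta_2^2]+\tfrac12\int_0^1(1-t)^2D^3G_\lambda(e_1+t\Delta_1)[\Delta_1^3]\,dt.\tag{A.5}$$

Associate $(j,b)=(2,b_2)$ with the first term of (A.5), and $(j,b)=(3,b_1)$ with the second. By (A.3), after multiplication by $\hat p$ and for fixed $t$, each is a finite sum of expressions $B\gamma_\lambda^{(l)}(\rho)$ with $l\le j$. By (H1),

$$|B|_\infty\le Cb^{jq},\qquad\|B\|_q\le Cb^{(j-1)q}.$$

Also $|\rho-\hat r|_\infty\le C\varepsilon$ and $\|\rho\|_q\le C$. Hence (H2) gives $\partial_1\rho\ge1/(2L)$ for large $T$.

Use Lemma A-1 when $\lambda<b$, and the supremum bound when $\lambda\ge b$. In either case, the integral of the term against $w\hat p$ is at most a constant times

$$\mathcal B_j(\lambda)=\lambda^{\beta-j}b^{(j-1)q}\big\{\lambda^\sigma b^q+\min(b,\lambda)^q\big\}.$$

By (3.4), each of the two summands of $\mathcal B_j$ is a multiple of a power of $\lambda$ on either side of the point where $b=\lambda$. It is therefore enough to bound $\mathcal B_j$ at that point and at the ends of $[h,1]$.

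- At $\lambda=h$, we have $b^q\le h$ and $q>\sigma+1$, so $\mathcal B_j\le2h^{\beta+\sigma}$.
- At $\lambda=1$, $\mathcal B_j\le2T^{-(1-2\eta)2q/k}$, and $2q/k\ge\zeta$.
- At $\lambda=b_2$, we have $\lambda^{k+2a}=T^{-1+2\eta}$ and $\mathcal B_2\le2\lambda^{2q-a}$.
- At $\lambda=b_1$, we have $\lambda^{k+2}=T^{-1+2\eta}$ and $\mathcal B_3\le2\lambda^{3q-a-1}$.

By (3.2), all four bounds are at most $2T^{-1/2-2\eta}$. Sum over the $O(\log T)$ bands and add (A.1). This proves (a).

(b) The summands in (3.7) are bounded because $\gamma$ is bounded and Lipschitz.

Consider the estimator of one integral (3.6). Reveal $\nu_1,\dots,\nu_j$ in order, and write the centered estimator as a sum of martingale differences. The $l$th difference has the form

$$\int(K_b*F_l)'\,d(\nu_l-E\nu_l),$$

where $b$ is the bandwidth of the $l$th argument and the convolution is omitted if $f_l=e$. The vector function $F_l$ is obtained from $w\hat pA_j$ by inserting the estimated arguments before position $l$ and the true arguments after it. By Young's inequality, the difference has variance at most $Cm^{-1}E\int|F_l|^2dx$.

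Each true argument has square at most $C\varepsilon^2\le CT^{-2\eta}\lambda^2$. For an estimated argument, (3.4) gives

$$E|K_{b_i}*\nu_l(x)|^2\le C\Big(\varepsilon^2+\frac1{mb_i^k}\Big)\le\begin{cases}CT^{-\eta}\lambda^2,&i=1,\\ CT^{-\eta}\lambda^{2a},&i=2.\end{cases}$$

The estimated arguments in $F_l$ are independent, and at most one of them uses $b_2$. Since $\lambda^2\le\lambda^{2a}$ and $\beta+a=2$,

$$E\int|F_l|^2dx\le C|w|_\infty^2\,\lambda^{2(\beta-j)}\,T^{-\eta(j-1)}\,\lambda^{2(j-2)+2a}=C|w|_\infty^2T^{-\eta(j-1)}.$$

Thus each estimated integral has variance at most $C|w|_\infty^2T^{-\eta}/m$. There are $O(\log T)$ of them, and Minkowski's inequality gives (b). $\square$

The next lemma makes the iteration a contraction. From now on, an expectation over a generic observation holds all estimated quantities fixed.

**LEMMA A-2:** *Let $J$ and $J'$ be fixed compact intervals, with $J$ in the interior of $J'\subset I_0$. Suppose $\varphi(v,x_2)$ is supported in $J\times\mathcal K$ and $\sup_{x_2}\|\varphi(\cdot,x_2)\|_\sigma\le1$. If (3.1) holds and $\|\gamma\|_\beta\le2L$, then for large $T$,*

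$$\Big|E\big[w[\varphi](X)\,\gamma(r(X))\big]-\iint\varphi(v,x_2)\gamma(v)\,dv\,dx_2\Big|\le C\big(T^{-\eta}|\gamma|_{J'}+T^{-1/2-\eta}\big).$$

**PROOF OF LEMMA A-2:** Fix $x_2\in\mathcal K$ and use $v=\hat r(x_1,x_2)\in I_0$ as the variable of integration. Write $\Phi(v)$ for $r$, and $u(v)$ for $\varphi\pi$, in this variable. The inner integral of the expectation is $\int u\,\gamma(\Phi)\,dv$.

We have $|\Phi(v)-v|\le\varepsilon$, $\|\Phi\|_q\le C$, and $\Phi'\ge1/C$. By (H2), (H3), and (3.2), $\|\pi-1\|_\sigma\le CT^{-\eta}$. Hence $\|u\|_\sigma\le C$ and

$$\Big|\int(u-\varphi)\gamma\,dv\Big|\le CT^{-\eta}|\gamma|_{J'}.$$

It remains to bound $\int uf\,dv$, where $f=\gamma(\Phi)-\gamma$. Since $\beta\le2\le q$, we have $\|f\|_\beta\le C$.

Let $Q$ be convolution at scale $h$ with a smooth, even, compactly supported kernel of sufficiently high order. Put $\bar u=2Qu-Q^2u$. By symmetry and (H4),

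$$\Big|\int(u-\bar u)f\,dv\Big|=\Big|\int(u-Qu)(f-Qf)\,dv\Big|\le Ch^{\sigma+\beta}.$$

Write $\Phi^{-1}(v)=v+\tau(v)$ near $J$. Then $|\tau|_\infty\le\varepsilon$ and $\|\tau\|_q\le C$. A change of variables gives $\int\bar uf\,dv=\int\gamma\,W'\,dv$, where

$$W(v)=\int_v^{v+\tau(v)}\bar u(s)\,ds=\tau(v)\int_0^1\bar u\big(v+t\tau(v)\big)\,dt.$$

For large $T$, $W$ is supported in $J'$. We have $|\bar u|_\infty\le C$ and $\|\bar u\|_{\sigma+1}\le C/h$. Therefore (H1)–(H3) and (3.2) give

$$\|W\|_{\sigma+1}\le C\big(\varepsilon/h+\varepsilon^{1-(\sigma+1)/q}\big)\le CT^{-\eta}.$$

Thus $|\int\gamma W'\,dv|\le CT^{-\eta}|\gamma|_{J'}$. Combine the three bounds and integrate over $x_2$. $\square$

**PROOF OF THEOREM 1:** Work on the event (3.1). The weights $\hat w$ and $w_u$, for $u\in\mathcal U(J_0)$, are supported in $\mathcal X_0$ and have bounded $\|\cdot\|_\sigma$ norms. By (H2), $|\hat w-w_0|_\infty\le C\varepsilon^{1-1/q}$. Hence $\hat\Gamma$, $E[\hat wZ']$, and $\Gamma$ differ by $O_p(T^{-\eta})$.

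Let $E_i$ denote expectation given all blocks used before step $i$. By Theorem 3, $E_i\hat M_i(w)$ differs by at most $C\|w\|_\sigma T^{-1/2-\eta}$ from

$$M_i(w)=E[w(X)Z'](\theta-\theta_i)+E\big[w(X)(g-g_i)(r(X))\big].\tag{A.6}$$

The centered variable $\Xi_i(w)=\hat M_i(w)-E_i\hat M_i(w)$ is linear in $w$, and $E_i|\Xi_i(w)|^2\le C|w|_\infty^2/m$.

To make the last bound uniform in $u$, we use the series argument of Andrews (1990, Section 5). Let $\chi$ be a smooth cutoff that equals one on $J_0$ and is supported in $I_0$. Let $\{h_l\}_{l\ge1}$ be the trigonometric basis on $I$, multiplied by $\chi$. Since $\sigma>3/4$, each $u\in\mathcal U(J_0)$ has a uniformly convergent expansion $u=\sum_lc_lh_l$ with $\sum_ll^{3/2}c_l^2\le C$. The Cauchy–Schwarz inequality gives

$$E_i\sup_{u\in\mathcal U(J_0)}|\Xi_i(w_u)|^2\le C\sum_ll^{-3/2}E_i|\Xi_i(w_{h_l})|^2\le C/m.\tag{A.7}$$

Put $\alpha_i=|\theta_i-\theta|$ and $d_i=|g_i-g|_{J_i}$. Apply Lemma A-2 to (A.6), with $\gamma=g-g_i$, $J=J_{i+1}$, and $J'=J_i$. Since $\int\psi\,dx_2=0$,

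$$E_i\hat M_i(\hat w)=\hat\Gamma(\theta-\theta_i)+O_p\big(T^{-\eta}(\alpha_i+d_i)+T^{-1/2-\eta}\big).\tag{A.8}$$

Since $\int\kappa\,dx_2=1$, the same lemma and (A.7) give

$$\sup_{u\in\mathcal U(J_{i+1})}\Big|\hat M_i(w_u)-\int u(g-g_i)\,dv\Big|=O_p\big(\alpha_i+T^{-\eta}d_i+m^{-1/2}\big).\tag{A.9}$$

Projection does not increase the distance to $\theta$. By the definition of $g_{i+1}$, the error $d_{i+1}$ is at most twice the left side of (A.9), plus $C/T$. Consequently,

$$\alpha_{i+1}=O_p\big(T^{-\eta}(\alpha_i+d_i)+m^{-1/2}\big),\qquad d_{i+1}=O_p\big(\alpha_i+T^{-\eta}d_i+m^{-1/2}\big).$$

The combined error $\mathcal E_i=\alpha_i+T^{-\eta/2}d_i$ therefore satisfies

$$\mathcal E_{i+1}=O_p\big(T^{-\eta/2}\mathcal E_i+m^{-1/2}\big).$$

Since $\mathcal E_0\le C$ and $N\eta\ge1$, we obtain $\mathcal E_N=O_p(m^{-1/2})$. In particular, $\alpha_N+d_N=o_p(1)$ and $T^{-\eta}(\alpha_N+d_N)=o_p(T^{-1/2})$. Equation (A.8) and Theorem 3(b) now yield

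$$\hat\theta-\theta=\hat\Gamma^{-1}\big(\mathbb E_n\hat s-E_N\hat s\big)+o_p(T^{-1/2}).\tag{A.10}$$

The summands are conditionally iid and bounded, and $n/T\to1$. This proves (a).

Next, test the Lipschitz function $g_N-g$ against a smooth probability density of small width $t$. On a fixed neighborhood of $J_{N+1}$, this gives

$$|g_N-g|\le C(t+t^{-\sigma-1}d_N).$$

Hence $g_N-g=o_p(1)$ uniformly there. It follows that $\hat s$ differs uniformly by $o_p(1)$ from

$$s^*=w_0(X)\big[U-\hat c(X)V\big],$$

which has conditional mean zero. By Chebyshev's inequality, (A.10) becomes

$$\sqrt T(\hat\theta-\theta)=\Gamma^{-1}\sqrt n\,\mathbb E_ns^*+o_p(1).\tag{A.11}$$

If $\beta>1$, (H2) also gives $g_N'-g'=o_p(1)$ uniformly on that neighborhood. Then $\hat c-g'(r)=o_p(1)$ uniformly on the support of $w_0$, so $\hat c$ may be replaced by $g'(r)$ in (A.11). Adding the $O(m)=o(T)$ omitted observations changes the normalized sum by $o_p(1)$. This proves (b).

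For (c), A(i) and A(v) imply that the smallest eigenvalue of $E[w_0w_0']$ is bounded away from zero. By Assumption B, the same holds for $\Omega=E_N[s^*s^{*\prime}]$. The variables $s^*$ are bounded and conditionally iid. Thus $\mathbb E_n[\hat s\hat s']-\Omega=o_p(1)$, and Lyapunov's theorem applies conditionally to $\Omega^{-1/2}\sqrt n\,\mathbb E_ns^*$. Together with (A.11), this proves (c). $\square$

**PROOF OF THEOREM 2:** The symbols $b,h,\eta,\delta,G,g_0,g_1$ are defined afresh in this proof. Let $z$ be the first coordinate of $x_2$, and let $F(x)=1/4+x_1/2$.

Given functions $r$ and $M$, let $(D,Y)$ take the values $(0,0)$, $(1,1)$, and $(1,-1)$ with conditional probabilities

$$1-r,\qquad(r+M)/2,\qquad(r-M)/2.\tag{A.12}$$

Then $E[D\mid X]=r$ and $E[Y\mid X]=M$. These probabilities are affine in $(r,M)$. In every construction below they are bounded away from zero for large $T$, which implies Assumption B.

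We compare $\theta=(\theta_T,0,\dots,0)'$ with $\theta=0$, where $\theta_T=T^{-1/2+\eta}$ and $\eta>0$ is small. It suffices to find one sample distribution with the first value, and a mixture of sample distributions with the second, whose chi-squared divergence tends to zero. The two error probabilities of any test then sum to at least $1-o(1)$, and the theorem follows for any $c\in(0,\eta)$.

Given $b=o(h)$, let $s(v)=(-1)^{\lfloor v/h\rfloor}$. Let $\omega:\mathbb R\to[0,1]$ be smooth, equal to zero within distance $b$ of $h\mathbb Z$ and to one at distance at least $2b$, with $|\omega^{(j)}|_\infty\le C_jb^{-j}$. The set $\{x\in\mathcal X:\omega(F(x))<1\}$ has measure $O(b/h)$.

*Case 1: $\beta<1$.* Take $b=T^{-1/(2q)}$ and $h=b^{1/2}$. Let $g(v)=h^\beta G(v/h)$, where $G$ is a continuous periodic function with slope $(-1)^{\lfloor v\rfloor}$. Then $\|g\|_\beta\le C$.

The first distribution has $r=F$ and $M=\theta_TzF+g(F)$. The second has $\theta=0$, $r=F+\Delta$, and $M=g(F+\Delta)$, where

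$$\Delta=\theta_Th^{1-\beta}\omega(F)s(F)zF.$$

For small $\eta$, $\theta_Th^{1-\beta}=o(b^q)$. Hence $\|\Delta\|_q\to0$ and $|\Delta|_\infty<b$ for large $T$, and both distributions belong to $\mathcal P$.

The points $F$ and $F+\Delta$ lie in the same linear piece of $g$, so

$$g(F+\Delta)=g(F)+\theta_T\omega(F)zF.$$

By (A.12), the chi-squared divergence for one observation is at most $C\theta_T^2(h^{2-2\beta}+b/h)$. This is $o(1/T)$ for small $\eta$, as required.

*Case 2: $1\le\beta<2$ and $q<q^*$.* Take $b\asymp T^{-2/(4q+k)}$ with $1/b$ an integer. Set $h=T^{4\eta}b$ and $\delta=(2h^a\theta_T)^{1/2}$. The condition $q<q^*$ is equivalent to $2(2q-a)/(4q+k)<1/2$. Hence, for small $\eta$,

$$h\to0,\qquad\delta=o(b^q),\qquad T^2b^k\delta^4\to0,\qquad T\theta_T^2b/h\to0.\tag{A.13}$$

Let $G$ now be periodic and continuously differentiable, with second derivative $(-1)^{\lfloor v\rfloor}$ between the integers. Put

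$$g_1(v)=h^\beta G(v/h),\qquad g_0=g_1+2\theta_T\omega^2s.$$

Then $g_1''=h^{-a}s$ off $h\mathbb Z$, and $|g_1'|_\infty\le C$. Both links have bounded $\|\cdot\|_\beta$ norms, because $\theta_Tb^{-\beta}\le\delta^2b^{-2}\to0$.

The first distribution has $r=F$ and $M_0=\theta_TzF+g_0(F)$.

For the mixture, choose a smooth $\varphi$ supported in $[-1,1]^k$ with $\sum_{j\in\mathbb Z^k}\varphi^2(x-j)=1$. For independent random signs $\xi_j$, let

$$\Delta_\xi(x)=\delta\,\omega(F)\,\{2+s(F)zF\}^{1/2}\sum_j\xi_j\varphi(x/b-j).$$

The distribution indexed by $\xi$ has $\theta=0$, $r_\xi=F+\Delta_\xi$, and $M_\xi=g_1(r_\xi)$. Uniformly in $\xi$, $\|\Delta_\xi\|_q\le C\delta b^{-q}\to0$ and $|\Delta_\xi|_\infty=o(b)$. Thus all these distributions belong to $\mathcal P$ for large $T$.

The points $F$ and $r_\xi$ lie in the same quadratic piece of $g_1$. Therefore $E_\xi r_\xi=F$ and

$$E_\xi M_\xi=g_1(F)+\theta_T\omega^2(F)\{2s(F)+zF\}=M_0-\theta_T\{1-\omega^2(F)\}zF.\tag{A.14}$$

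Also $|r_\xi-F|+|M_\xi-M_0|\le C\delta$, since $\theta_T\le\delta^2/b=o(\delta)$.

Let $f_0$ and $f_\xi$ denote the conditional probabilities (A.12) under these distributions. For an independent copy $\xi'$ of $\xi$, define

$$\mathcal Q=\int_{\mathcal X}\sum\frac{(f_\xi-f_0)(f_{\xi'}-f_0)}{f_0}\,dx,$$

where the sum is over the three outcomes. One plus the chi-squared divergence of the mixture equals $E(1+\mathcal Q)^T$. Since $1+\mathcal Q\ge0$, this is at most $Ee^{T\mathcal Q}$. By (A.14) and the affine form of (A.12), $E\mathcal Q\le C\theta_T^2b/h$.

Split $\mathcal Q$ into the contributions of the $b^{-k}$ grid cubes of side $b$. Each contribution is bounded by $Cb^k\delta^2$ and depends only on the signs at the vertices of its cube. Divide the cubes into $2^k$ groups according to the parities of their coordinates. Within a group, the contributions are independent. Hölder's inequality across groups and Hoeffding's lemma within groups give

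$$Ee^{T\mathcal Q}\le\exp\big\{CT\theta_T^2b/h+CT^2b^k\delta^4\big\}.$$

By (A.13), the right side tends to one.

*Case 3: $\beta\ge2$ and $q<k/4$.* Repeat Case 2 with $a=0$, $s=\omega=1$, and a fixed smooth, compactly supported $g_1$ that equals $(v-\frac12)^2/2$ on $[0,1]$. Both links have bounded $\|\cdot\|_\beta$ norms. Now (A.14) gives $E_\xi M_\xi=M_0$, so $E\mathcal Q=0$. The rest of the argument is unchanged. $\square$
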